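# On uniqueness of minimal LPV state-space representations with i.i.d. scheduling and innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal stochastic LPV representations in innovation form are known to be unique within their own class. This paper asks when a process has no other minimal realization at all. The scheduling is assumed to be i.i.d., and the innovation to be i.i.d., nondegenerate and independent of the scheduling. Competing realizations may use wide-sense white noise of any dimension. For switching signals, and for scheduling that gives no mass to hyperplanes, we obtain a necessary and sufficient condition for uniqueness. In these cases we also determine the state covariances of minimal realizations near that of the innovation form. For every nonconstant scheduling, uniqueness holds on a nonempty open set of stably invertible systems, whereas it never holds for stably invertible LTI systems. For switched systems, uniqueness is not a semialgebraic property, and it is undecidable whether a given model with the correct output covariances can generate the output.

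## I. Introduction

A linear time-invariant (LTI) process usually has many minimal stochastic realizations. Their state covariances are the solutions of a matrix inequality, and the smallest solution gives the innovation form. On a sufficiently rich probability space, every solution comes from a system that generates the given process [5], [6]. A stably invertible LTI system of dimension $n$ thus belongs to an $n(n+1)/2$-dimensional family of minimal realizations of its output.

For autonomous stationary stochastic linear parameter-varying state-space representations with affine dependence (*asLPV-SSAs*), Rouphael, Petreczky and Belkoura [1] give algebraic conditions for being minimal and in innovation form. They also show by example that other minimal realizations may exist. We ask whether they *must* exist, and which ones do.

**Contribution.** Let $(\{A_\sigma,K_\sigma\},C)$ be a minimal system in innovation form. Suppose that the scheduling is i.i.d. and that the innovation is i.i.d., nondegenerate and independent of the scheduling. Put $\Phi_\sigma=A_\sigma-K_\sigma C$.

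1. We identify a subspace $U$, invariant under all $\Phi_\sigma$, which contains the difference between the state of any minimal realization and the state of the innovation form. For switching, and for scheduling that gives no mass to hyperplanes, this is locally the only obstruction besides a Riccati inequality. In these cases *the minimal realization is unique if and only if $U=\{0\}$*.
2. For switching with an irreducible family $\{\Phi_\sigma\}$, uniqueness holds if the joint spectral radius exceeds one and fails if it is below one. For other scheduling a different radius plays this role. We compare it sharply with the mean-square radius used in [1].
3. For switched systems, uniqueness has no semialgebraic characterization. Whether a given model with the correct covariances is a realization is undecidable.

**Motivation.** In [1] the innovation form is imposed in order to make identification well-posed. When $U=\{0\}$ it follows from minimality. A simple instance is
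$$y(t)=e(t)+\varphi_{\theta(t-1)}e(t-1),\qquad \varphi_1=1.2,\quad\varphi_2=0, \tag{1}$$
with two equiprobable modes. This system is stably invertible, and a continuum of first-order models has the same output covariances. None of the others can generate $y$, whichever white noise drives it (Example 1).

**Related work.** Existence and uniqueness of minimal innovation forms were proved by Petreczky and Vidal [2], specialized to LPV systems in [1], and extended to systems with inputs in [3], [4]. These uniqueness theorems compare systems that are both in innovation form. The innovation forms of [7] have dynamic dependence on the scheduling. To our knowledge, the remaining minimal realizations have not been studied. Non-Gaussian LTI models can be identified without invertibility [9], but there the competing noise must also be independent. Here it need only be white, and the innovation may be Gaussian.

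Several tools are borrowed. Recovering state bounds from output bounds by observability is standard; see [10] for a recent use. That a switched system can have finite gain at the boundary of stability was studied in [11]. Lemma 6 uses an averaging idea in the style of Datko [12], and Theorem 3 uses the duality and tensorization familiar from Khintchine inequalities [13]. The negative results rest on [15], [16], and our reduction uses a reset mode, as in [17].

**Outline of the paper.** Section II fixes the terminology. Section III attaches a covariance matrix to each minimal realization. Section IV states the main results, and Section V gives examples. The proofs are in the Appendix.

## II. Preliminaries

All processes are indexed by $\mathbb Z$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $E_l[\,\cdot\mid\cdot\,]$ for componentwise orthogonal projection in $L^2$.

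### A. Scheduling and white noise

Let $\Sigma=\{1,\dots,d\}$. Throughout, the scheduling $\mu$ is an i.i.d. process in $\mathbb R^d$ which is admissible in the sense of [1], [2]. That is, for some $p_\sigma>0$ and real $\alpha_\sigma$,
$$E[\mu_\sigma(t)\mu_{\sigma'}(t)]=p_\sigma\delta_{\sigma\sigma'},\qquad \sum_\sigma\alpha_\sigma\mu_\sigma(t)=1 .$$
In particular $E\mu_\sigma(t)=\alpha_\sigma p_\sigma$.

**Definition 1.** We call $\mu$ *switching* if $\mu_\sigma(t)$ is the indicator of $\{\theta(t)=\sigma\}$ for a $\Sigma$-valued process $\theta$. We call it *diffuse* if $P(g^T\mu(0)=0)=0$ for every $g\ne0$.

For example, $\mu$ is diffuse if $\mu_1=1$ and $(\mu_2,\dots,\mu_d)$ has a density.

**Notation 1.** Let $\Sigma^*$ be the set of words over $\Sigma$, and $\Sigma^+$ the set of nonempty words. For $w=\sigma_1\cdots\sigma_k$ put $|w|=k$ and
$$p_w=p_{\sigma_1}\cdots p_{\sigma_k},\qquad A_w=A_{\sigma_k}\cdots A_{\sigma_1},\qquad \mu_t^w=\mu_{\sigma_1}(t)\cdots\mu_{\sigma_k}(t+k-1).$$
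Empty products are $1$ or $I$, and $\mu^w=\mu_0^w$. For any family of matrices $\{A_\sigma\}$ we write $A(t)=\sum_\sigma\mu_\sigma(t)A_\sigma$, and for square matrices
$$A(t,s)=A(t-1)\cdots A(s)=\sum_{|w|=t-s}\mu_s^wA_w .$$
The family is *mean-square stable* if the spectral radius of $\sum_\sigma p_\sigma A_\sigma\otimes A_\sigma$ is less than one. This radius equals $\lim_k\big(\sum_{|w|=k}p_w\|A_w\|^2\big)^{1/k}$.

For a process $r$, put
$$z_w^r(t)=p_w^{-1/2}\,r(t-|w|)\,\mu^w_{t-|w|}.$$
Let $\mathcal H_t^r$ be the closed span of the components of $z_w^r(t)$, $w\in\Sigma^+$. We call $r$ *nonanticipative* if, for each $t$, the $\sigma$-algebra $\mathcal G_t^r$ generated by $\{r(s)\}_{s\le t}$ and $\{\mu(s)\}_{s<t}$ is independent of $\{\mu(s)\}_{s\ge t}$.

For i.i.d. scheduling, the *ZMWSSI* processes of [1], [2] are the nonanticipative processes for which the $z_w^r$, $w\in\Sigma^*$, have zero mean and are jointly wide-sense stationary. Their *covariances* are
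$$\Lambda_w^r=E[r(t)z_w^r(t)^T],\qquad w\in\Sigma^*.$$
These determine the Gram matrix of $\{z_w^r(t)\}_{w\in\Sigma^*}$. Indeed, $E[z_u^r(t)z_{wu}^r(t)^T]=\Lambda_w^r$, and two such variables are orthogonal if neither word is a suffix of the other. A ZMWSSI process is *white* if $\Lambda_w^r=0$ for all $w\in\Sigma^+$.

### B. Stationary LPV-SSA representations

An *asLPV-SSA* $(\{A_\sigma,K_\sigma\},C,F,v)$ is a system
$$x(t+1)=A(t)x(t)+K(t)v(t),\qquad y(t)=Cx(t)+Fv(t), \tag{2}$$
where $v$ is white, $\{A_\sigma\}$ is mean-square stable, and
$$x(t)=\sum_{\sigma\in\Sigma,\ w\in\Sigma^*}\sqrt{p_{\sigma w}}\,A_wK_\sigma z^v_{\sigma w}(t). \tag{3}$$
This agrees with [1, Definition 1], by [2, Lemmas 2 and 3]. Iterating (2) shows that any nonanticipative solution with bounded second moments is given by (3).

The system is a *realization* of a pair $(y,\mu)$ if these are its output and its scheduling. As in the LTI theory, the probability space may be extended to carry $v$. It therefore suffices that the output and scheduling have the joint law of $(y,\mu)$. A realization is *minimal* if its state dimension is least. It is in *innovation form* if $F=I$ and its noise is $e(t)=y(t)-E_l[y(t)\mid\mathcal H_t^y]$.

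## III. Minimal realizations and the Riccati inequality

The following assumption is in force for the rest of the paper.

**Assumption 1.** $\mathcal S=(\{A_\sigma,K_\sigma\},C,I,e)$ is a realization of $(y,\mu)$ in innovation form, with state $x(t)\in\mathbb R^n$, $n\geq1$, and output $y(t)\in\mathbb R^{n_y}$. Moreover:

1. $e$ is i.i.d., independent of $\mu$, and has covariance $Q>0$;
2. the columns of the matrices $A_wK_\sigma$ span $\mathbb R^n$, and $\bigcap_w\ker CA_w=\{0\}$.

The second condition is span-reachability and observability [8], the minimality test of [1, Theorem 4]. It is unchanged if $A_\sigma$ is replaced by
$$\Phi_\sigma=A_\sigma-K_\sigma C .$$
Let $\lambda$ be the spectral radius of $\sum_\sigma p_\sigma\Phi_\sigma\otimes\Phi_\sigma$. Following [1], a system with $F=I$ is *stably invertible* if $\lambda<1$. Such a system is in innovation form [1, Theorem 3]: the components of $x(t)-\Phi(t,s)x(s)$ lie in $\mathcal H_t^y$, and $\Phi(t,s)x(s)\to0$ in $L^2$ as $s\to-\infty$. We assume $\lambda<1$ only where we say so.

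For a symmetric $n\times n$ matrix $D$, put $Q_D=Q-CDC^T$. When $Q_D>0$, put
$$L_\sigma=-\Phi_\sigma DC^TQ_D^{-1},\qquad N(D)=D-\sum_\sigma p_\sigma\big(\Phi_\sigma D\Phi_\sigma^T+L_\sigma Q_DL_\sigma^T\big).$$
Define the solution set of the Riccati inequality,
$$\mathcal C=\{D\ge0:\ Q_D>0,\ N(D)\ge0\}.$$
The next two lemmas are routine analogues of LTI facts, close to the calculations of [2].

**Lemma 1 (Common basis).** $\mathcal S$ is minimal. Every minimal realization $\mathcal S'=(\{A'_\sigma,K'_\sigma\},C',F',v')$ of $(y,\mu)$ has a unique basis in which $A'_\sigma=A_\sigma$ and $C'=C$. In this basis $x(t)=E_l[x'(t)\mid\mathcal H_t^y]$, and
$$D=D(\mathcal S')=\operatorname{Cov}\big(x'(t)-x(t)\big)$$
does not depend on $t$. If $Q_D>0$, then $D\in\mathcal C$. If $D=0$, then $x'=x$, $F'v'=e$ and $K'_\sigma v'=K_\sigma e$ for all $\sigma$.

**Definition 2.** Let $\mathcal D$ be the set of matrices $D(\mathcal S')$, as $\mathcal S'$ ranges over the minimal realizations of $(y,\mu)$. We say that *the minimal realization is unique* if $\mathcal D=\{0\}$.

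Thus uniqueness means that every minimal realization is $\mathcal S$, up to the choice of basis and of possibly redundant noise coordinates.

For $D\in\mathcal C$, choose matrices $B_\sigma$ with $\sum_\sigma p_\sigma B_\sigma B_\sigma^T=N(D)$, for instance $B_\sigma=\alpha_\sigma N(D)^{1/2}$. Consider the model
$$\mathcal S_D:\quad\begin{cases}x'(t+1)=A(t)x'(t)+\big(K(t)+L(t)\big)\varepsilon(t)+B(t)\zeta(t),\\ y'(t)=Cx'(t)+\varepsilon(t),\end{cases} \tag{4}$$
whose noise $(\varepsilon,\zeta)$ has covariance $\operatorname{diag}(Q_D,I)$.

**Lemma 2 (Equal covariances).** For every white noise with this covariance, $\Lambda_w^{y'}=\Lambda_w^y$ for all $w\in\Sigma^*$.

For LTI systems the noise can always be chosen so that $y'=y$. We now determine when this is possible for LPV systems.

## IV. Main results: conditions for uniqueness of the minimal realization

### A. The obstruction

The covariances of a model prescribe only the part of a conditional covariance that is multilinear in the scheduling. Bessel's inequality, however, bounds the whole conditional covariance along almost every scheduling path. This leads to the following notion.

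**Definition 3 (Lifts).** A *lift* of a family of vectors or matrices $(a_w)_{|w|=k}$ is a bounded Borel function $m$ of $\mu(0),\dots,\mu(k-1)$ such that
$$E[m\,\mu^w]=p_wa_w\qquad\text{for all } |w|=k .$$
Let $U$ be the set of $\xi\in\mathbb R^n$ for which the families $(C\Phi_w\xi)_{|w|=k}$ have lifts $m_k$ such that $\sum_{k\ge0}|m_k|^2$ is essentially bounded. Put
$$\beta_k(\xi)=\inf\{\|m\|_\infty:\ m\text{ is a lift of }(\Phi_w\xi)_{|w|=k}\},\qquad \rho(\xi)=\limsup_k\beta_k(\xi)^{1/k},$$
$$V_-=\{\xi:\rho(\xi)<1\},\qquad V_+=\{\xi:\rho(\xi)\le1\},\qquad\rho_\mu=\max_\xi\rho(\xi).$$

Lifts exist because the $\mu^w$, $|w|=k$, are linearly independent. For switching they are unique. In that case $\rho_\mu$ is the joint spectral radius [14] of $\{\Phi_\sigma\}$, and
$$U=\Big\{\xi:\ \sup_{\sigma_1,\sigma_2,\dots}\ \sum_{k\ge0}|C\Phi_{\sigma_k}\cdots\Phi_{\sigma_1}\xi|^2<\infty\Big\}. \tag{5}$$

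**Theorem 1 (Uniqueness criterion).** Let Assumption 1 hold, and let $\mu$ be switching or diffuse.

1. The minimal realization is unique if and only if $U=\{0\}$.
2. There is $\delta>0$ such that, for $\|D\|<\delta$,
$$D\in\mathcal D\iff D\in\mathcal C\ \text{ and }\ \operatorname{Im}D\subseteq U .$$
3. $\mathcal D$ is contained in the space of symmetric matrices with image in $U$, and has nonempty interior in that space.
4. If $\mu$ is diffuse, then $U=V_-$.

The criterion does not involve the law of $e$. By (5), for switching it does not involve the mode probabilities either.

**Theorem 2 (Arbitrary i.i.d. scheduling).** Let Assumption 1 hold. Then $V_-\subseteq U\subseteq V_+$ are subspaces invariant under all $\Phi_\sigma$, and the following hold.

1. Every $D\in\mathcal D$ has $\operatorname{Im}D\subseteq U$. Moreover, the state $x'$ of *any* realization of $(y,\mu)$, minimal or not, satisfies
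$$x(t)-E_l[x(t)\mid x'(t)]\in U\quad\text{a.s.}$$
2. Every sufficiently small $D\in\mathcal C$ with $\operatorname{Im}D\subseteq V_-$ belongs to $\mathcal D$. These matrices form a set with nonempty interior among the symmetric matrices with image in $V_-$.

In particular, if $U=\{0\}$, the state of the innovation form is a linear function of the state of every realization.

**Corollary 1.** Let Assumption 1 hold, and suppose that the $\Phi_\sigma$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$. The minimal realization is unique if $\rho_\mu>1$, and it is not unique if $\rho_\mu<1$. For diffuse $\mu$ it is also unique if $\rho_\mu=1$.

For switching with $\rho_\mu=1$, both outcomes occur (Example 3).

### B. Eigenvalue tests

Define the constant
$$\kappa=\max_{g\ne0}\frac{\big(E|g^T\mu(0)|^2\big)^{1/2}}{E|g^T\mu(0)|}.$$

**Theorem 3.** Let Assumption 1 hold. Then $\sqrt\lambda\le\rho_\mu\le\kappa\sqrt\lambda$, and:

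1. If $\lambda<\kappa^{-2}$, then $\mathcal D$ has nonempty interior among all symmetric $n\times n$ matrices.
2. If, for some $g\ne0$, all eigenvalues of $\sum_\sigma p_\sigma g_\sigma\Phi_\sigma$ have modulus greater than $E|g^T\mu(0)|$, then the minimal realization is unique.
3. If $d\ge2$, then $\kappa>1$. For all $n,n_y\geq 1$ and all $\lambda_0\in(\kappa^{-2},1)$, there is a system with $\lambda=\lambda_0$ that satisfies Assumption 1 and the condition in part 2. All systems with nearby matrices are also stably invertible and have a unique minimal realization.

The threshold in part 1 is therefore optimal. Its values are as follows.

| Scheduling | $\kappa^{-2}$ |
|---|---|
| constant (LTI) | $1$ |
| switching | $\min_\sigma p_\sigma$ |
| $\mu_1=1$, other components jointly Gaussian | $2/\pi$ |
| $d=2$, $\mu_1=1$, $\mu_2$ uniform | $2/3$ |

For switching, part 2 applies as soon as a single $\Phi_\sigma$ has all its eigenvalues outside the closed unit disk.

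### C. Limits of algebraic characterizations

The conditions of [1] are semialgebraic in the system matrices, and equality of output covariances can be decided by linear algebra. The properties studied here behave differently.

**Theorem 4.** Consider switching with three modes, and stably invertible systems satisfying Assumption 1.

1. For $n=n_y=2$, the set of parameters $(\{p_\sigma,A_\sigma,K_\sigma\},C)$ for which the minimal realization is unique is not semialgebraic.
2. Let the modes be equiprobable, let $n_y=1$, and let $e$ be standard Gaussian. The following problem is undecidable. Given $\mathcal S$ and a model $\mathcal S_D$ of the form (4), both with rational matrices, is there a white noise of covariance $\operatorname{diag}(Q_D,I)$ for which $\mathcal S_D$ is a realization of $(y,\mu)$?

## V. Numerical examples

**Example 1.** For (1) with $Q=1$, we have $A_\sigma=0$, $C=1$, $\Phi_\sigma=-\varphi_\sigma$ and $\lambda=0.72$. The Riccati inequality gives $\mathcal C=[0,0.28]$. Its endpoint is the analogue of the maximum-phase model,
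$$y'(t)=\varepsilon(t)+\frac{\varphi_{\theta(t-1)}}{0.72}\,\varepsilon(t-1),\qquad E\varepsilon(t)^2=0.72 .$$
Since $|\Phi_1|>1$, formula (5) gives $U=\{0\}$. Hence $\mathcal D=\{0\}$.

**Example 2.** Take the system of [1, Example 5]. It has $\mu_1=1$, $p_2=0.75$ and
$$\Phi_1=\begin{bmatrix}0.4&0.4\\-0.8&0.1\end{bmatrix},\qquad\Phi_2=\begin{bmatrix}0.1&0.1\\-0.8&0.3\end{bmatrix}.$$
With $X=\begin{bmatrix}4&-1\\-1&11\end{bmatrix}$ we find
$$0.6X-\sum_\sigma p_\sigma\Phi_\sigma X\Phi_\sigma^T=\begin{bmatrix}0.2225&-0.085\\-0.085&0.7475\end{bmatrix}>0,$$
so $\lambda<0.6$. In [1], $\mu_2$ is uniform on $(-1.5,1.5)$. Since $0.6<2/3$, the output has a three-dimensional family of minimal realizations.

Now let $\mu_2$ equal $1.5$ with probability $1/4$, and $-0.5$ otherwise. This changes neither the $p_\sigma$ nor the covariances $\Lambda_w^y$. For $g=(1,2)^T$ we have $E|g^T\mu(0)|=1$, and
$$\sum_\sigma p_\sigma g_\sigma\Phi_\sigma=\Phi_1+1.5\,\Phi_2$$
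has eigenvalues $0.55\pm i\sqrt{1.1}$, of modulus greater than one. The minimal realization is now unique.

So uniqueness cannot be read off the output covariances. Moreover, the unstable value $\mu_2=1.5$ also lies in the support of the uniform law. Hence $\rho_\mu$ cannot be replaced by the joint spectral radius over the support of $\mu$.

**Example 3.** Consider switching with
$$\Phi_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad\Phi_2=\frac12\begin{bmatrix}0&1\\1&0\end{bmatrix},$$
small nonzero $K_\sigma$, and $A_\sigma=\Phi_\sigma+K_\sigma C$. The pair is irreducible, $\lambda<1$ and $\rho_\mu=1$. For $C=[1\ \ 0]$, the constant mode $1$ shows that $U\neq\mathbb R^2$, so $U=\{0\}$. For $C=[0\ \ 1]$ we have $2\Phi_\sigma^T\Phi_\sigma+C^TC\le2I$ for both modes, so $U=\mathbb R^2$.

## VI. Conclusion

With i.i.d. scheduling and an independent i.i.d. innovation, the innovation form can be the only minimal realization of its output, even when it is stably invertible. We characterized this exactly for switching and for diffuse scheduling. For other i.i.d. scheduling, the case $V_-=\{0\}\ne U$ remains open. The description of $\mathcal D$ is local, and innovations that depend on the scheduling were not treated.

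## Appendix

### A. Proofs of Lemmas 1 and 2

**Lemma 3.** Let $\mathcal S'$ be any asLPV-SSA, with noise $v'$, state $x'$ and output $y'$. Then $\mathcal H_t^{y'}\subseteq\mathcal H_t^{v'}$. For $\eta\in\mathcal H_t^{v'}$ and $|w|=k$,
$$E[y'(t+k)\mu_t^w\eta]=p_wC'A'_wE[x'(t)\eta]. \tag{6}$$

*Proof.* Multiplication by $\mu_t^w/\sqrt{p_w}$ is an isometry on $L^2(\mathcal G_t^{v'})$, and it maps $z_u^{v'}(t)$ to $z_{uw}^{v'}(t+k)$. With (3), this gives the inclusion. It also gives $\mu_t^w\eta\in\mathcal H_{t+k}^{v'}$, so this variable is orthogonal to $v'(t+k)$. Since $\mu(t+k)$ is independent of $\mathcal G_{t+k}^{v'}$,
$$E[x'(t+k+1)\mu_t^{w\sigma}\eta]=p_\sigma A'_\sigma E[x'(t+k)\mu_t^w\eta].$$
Induction on $k$ proves (6). ∎

The same isometry gives $\mathcal H_t^e\subseteq\mathcal H_t^y$. Hence the components of $x(t)$ lie in $\mathcal H_t^y$. By (3) and span-reachability, $P:=\operatorname{Cov}x(t)>0$.

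*Proof of Lemma 1.* Let $\mathcal S'$ be any realization, and put $\hat x(t)=E_l[x'(t)\mid\mathcal H_t^y]$. Applying (6) to both systems, for all $\eta\in\mathcal H_t^y$, gives
$$C'A'_w\hat x(t)=CA_wx(t)\qquad\text{for all }w .$$
By observability, $x(t)=R\hat x(t)$ for a constant matrix $R$. Since $P>0$, this matrix has rank $n$, so $\mathcal S$ is minimal.

If $\mathcal S'$ is minimal, then $R$ is invertible, and we choose the basis in which $R=I$. Then $\hat x=x$ and $C'A'_w=CA_w$ for all $w$. Observability gives $C'=C$, $A'_\sigma=A_\sigma$, and uniqueness of this basis. Also $D=\operatorname{Cov}x'(t)-P$ is constant.

Put $\tilde x=x'-x$, $\varepsilon=F'v'$ and $\nu_\sigma=K'_\sigma v'-K_\sigma\varepsilon$. Then
$$e=C\tilde x+\varepsilon,\qquad \tilde x(t+1)=\sum_\sigma\mu_\sigma(t)\big(\Phi_\sigma\tilde x(t)+\nu_\sigma(t)\big). \tag{7}$$
The components of $\tilde x(t)$ lie in $\mathcal H_t^{v'}$, so they are orthogonal to $v'(t)$. Therefore $\operatorname{Cov}\varepsilon=Q_D$ and
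$$D=\sum_\sigma p_\sigma\big(\Phi_\sigma D\Phi_\sigma^T+\operatorname{Cov}\nu_\sigma\big).$$
If $D=0$, these identities give $\varepsilon=e$ and $\nu_\sigma=0$.

Finally, $\tilde x(t+1)$ is orthogonal to $\mu_\sigma(t)e(t)$, whose components lie in $\mathcal H^y_{t+1}$. Thus $E[\nu_\sigma\varepsilon^T]=-\Phi_\sigma DC^T$. If $Q_D>0$, a Schur complement gives $\operatorname{Cov}\nu_\sigma\ge L_\sigma Q_DL_\sigma^T$, and hence $N(D)\ge0$. ∎

*Proof of Lemma 2.* Put $\bar K_\sigma=K_\sigma+L_\sigma$. Expanding the definitions gives
$$A_\sigma DA_\sigma^T+\bar K_\sigma Q_D\bar K_\sigma^T=K_\sigma QK_\sigma^T+\Phi_\sigma D\Phi_\sigma^T+L_\sigma Q_DL_\sigma^T,$$
$$A_\sigma DC^T+\bar K_\sigma Q_D=K_\sigma Q .$$
By the first identity, $P+D$ solves the Lyapunov equation for $\operatorname{Cov}x'$, so it equals this covariance. Both outputs therefore have variance $CPC^T+Q$. By the second identity and (6), both satisfy
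$$\Lambda_{\sigma w}=\sqrt{p_{\sigma w}}\,CA_w(A_\sigma PC^T+K_\sigma Q).\qquad∎$$

### B. Proofs of Theorems 1 and 2

**Lemma 4 (Obstruction).** Part 1 of Theorem 2 holds.

*Proof.* We take $t=0$; other times are treated identically. Let $\mathcal S'$ be a realization and let $\eta\in\mathcal H_0^{v'}$. For $|w|=k$ put
$$a_w=p_w^{-1}E[x(k)\mu^w\eta],\qquad b_w=A'_wE[x'(0)\eta].$$
The variables $x(k)$ and $y(k)$ are $\mathcal G_k^{v'}$-measurable, and $x(k+1)=\Phi(k)x(k)+K(k)y(k)$. By (6),
$$a_{w\sigma}=\Phi_\sigma a_w+K_\sigma C'b_w,\qquad E[e(k)\mu^w\eta]=p_w(C'b_w-Ca_w).$$
It follows that
$$E[e(k)\mu^w\eta]=p_wC\Phi_w\xi\qquad\text{for all }w \tag{8}$$
in each of two cases:

- (a) $\eta$ is orthogonal to $x'(0)$, and $\xi=-E[x(0)\eta]$. Here $b_w=0$.
- (b) $A'_\sigma=A_\sigma$, $C'=C$, and $\xi=E[(x'(0)-x(0))\eta]$. Here $b_{w\sigma}-a_{w\sigma}=\Phi_\sigma(b_w-a_w)$.

Let $\mathcal F^+$ be generated by $\{\mu(s)\}_{s\ge0}$, and put $m_k=E[e(k)\eta\mid\mathcal F^+]$. By nonanticipativity, $m_k$ depends only on $\mu(0),\dots,\mu(k-1)$, and $\eta$ is independent of $\mathcal F^+$. Conditionally on $\mathcal F^+$, the components of $Q^{-1/2}e(k)$, $k\geq0$, are orthonormal. Bessel's inequality gives
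$$\sum_{k\ge0}m_k^TQ^{-1}m_k\le E[\eta^2\mid\mathcal F^+]=E\eta^2\quad\text{a.s.}$$
By (8), $m_k$ is a lift of $(C\Phi_w\xi)_{|w|=k}$. Thus $\xi\in U$.

Let $\eta$ range over the linear combinations of the components of $x'(0)-x(0)$ in case (b), and of $x(0)-E_l[x(0)\mid x'(0)]$ in case (a). In each case the covariance of the vector concerned has image in $U$. ∎

**Lemma 5.** $V_-\subseteq U\subseteq V_+$ are invariant subspaces, and $\{\Phi_\sigma|_U\}$ is mean-square stable.

*Proof.* Linear combinations of lifts are lifts, so the three sets are subspaces. Suppose that $m$ lifts $(a_w)_{|w|=k+1}$. Integrating $m$ against $\mu_\sigma/p_\sigma$ in its first variable gives a lift of $(a_{\sigma w})_{|w|=k}$. By Minkowski's inequality, this operation multiplies both $\|m\|_\infty$ and $\|(\sum_k|m_k|^2)^{1/2}\|_\infty$ by at most $E|\mu_\sigma(0)|/p_\sigma$. This proves invariance. The inclusion $V_-\subseteq U$ is immediate.

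Let $\Pi$ be the orthogonal projection onto $U$. Combining the lifts for a basis of $U$ gives lifts $m_k$ of $(C\Phi_w\Pi)_{|w|=k}$ with $\sum_k\|m_k\|^2\le c$. By observability there are finitely many words $u_j$, of length at most some $l\ge1$, and matrices $R_j$ such that $\sum_jR_jC\Phi_{u_j}=I$.

Write $E_k$ for conditional expectation given $\mu(0),\dots,\mu(k-1)$. Then
$$M_k=\sum_jp_{u_j}^{-1}R_j\,E_k\big[m_{k+|u_j|}\,\mu_k^{u_j}\big]$$
is a lift of $(\Phi_w\Pi)_{|w|=k}$. Put $f_k=\sum_{i=0}^l\|m_{k+i}\|^2$. By the Cauchy–Schwarz inequality, for some constant $c_1$,
$$\|M_k\|^2\le c_1E_kf_k,\qquad f_k\le c,\qquad\sum_kf_k\le(l+1)c. \tag{9}$$
So $\|M_k\|\le c_2:=\sqrt{c_1c}$, which gives $U\subseteq V_+$. Bessel's inequality and (9) also give $\sum_{w\in\Sigma^*}p_w\|\Phi_w\Pi\|^2<\infty$. Hence the powers of $\sum_\sigma p_\sigma\Phi_\sigma\otimes\Phi_\sigma$ tend to zero on $U\otimes U$. ∎

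Call $g=\sum_{|w|=k}\mu^wg_w$, with constant vectors $g_w$, *multilinear of order $k$*. The Hahn–Banach theorem in $L^1$ gives
$$\beta_k(\xi)=\sup\big\{E[g^T\Phi(k,0)\xi]:\ g\text{ multilinear of order }k,\ E|g|=1\big\}. \tag{10}$$
In this expectation, $\Phi(k,0)\xi$ may be replaced by any lift of $(\Phi_w\xi)_{|w|=k}$.

**Lemma 6.** If $\mu$ is diffuse, then $U=V_-$.

*Proof.* We keep the notation of Lemma 5. Let $X=(\mu^u)_{|u|=l}$. By Fubini's theorem and induction on $l$, every nonzero linear form in $X$ is a.s. nonzero. Fix $\tau>0$. By compactness of the unit sphere, there is $\delta>0$ such that
$$P(|\ell^TX|<\delta)\le\tau\qquad\text{whenever } |\ell|\ge1/E|X| .$$
A seminorm $\phi$ with $E\phi(X)=1$ has maximum at least $1/E|X|$ on the unit sphere. It therefore dominates $|\ell^T\cdot|$ for some such $\ell$, and so $P(\phi(X)<\delta)\le\tau$.

Let $g$ be multilinear of order $T>l$, with $E|g|=1$. Let $\tilde E$ denote expectation under the probability measure with density $|g|$. Fix $k\le T-l$ and values of $\mu(0),\dots,\mu(k-1)$ for which $E_k|g|>0$. The conditional density
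$$\phi=E_{k+l}|g|\,/\,E_k|g|$$
is then a seminorm of $(\mu_k^u)_{|u|=l}$ with mean one. Splitting according to whether $\phi<\delta$ gives
$$E_kf_k\le c\tau+\delta^{-1}E_k[\phi f_k]=c\tau+\delta^{-1}\tilde E_kf_k .$$
Apply $\tilde E$, average over $k=0,\dots,T-l$, and use (9). For some $k$ we obtain
$$\tilde E\|M_k\|^2\le c_2^2\Big(\tau+\frac{l+1}{\delta(T-l+1)}\Big).$$

Since $U$ is invariant, the product $M_{T-k}(\mu(k),\dots,\mu(T-1))\,M_k$ lifts $(\Phi_w\Pi)_{|w|=T}$. For $\xi\in U$ it follows that
$$E[g^T\Phi(T,0)\xi]\le c_2|\xi|\,\tilde E\|M_k\| .$$
The resulting bound is uniform in $g$, and $\tau$ is arbitrary. By (10), $\beta_T(\xi)\to0$.

Hence, for some $T$, the family $(\Phi_w\Pi)_{|w|=T}$ has a lift of norm at most $1/2$. Multiplying shifted copies of it gives $\beta_{jT+k}(\xi)\le c_22^{-j}|\xi|$. Thus $\xi\in V_-$. ∎

In the next two lemmas, either $W=V_-$, or $\mu$ is switching and $W=U$. We assume $W\neq\{0\}$, and $\Pi$ now denotes the orthogonal projection onto $W$.

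**Lemma 7 (A bounded causal kernel).** There are $n_y\times n$ matrices
$$H(t,s)=h_{t-s}\big(\mu(t-1),\mu(t-2),\dots\big),$$
equal to zero for $t\le s$, with the following properties. The block operator $H$ on $\ell^2(\mathbb Z)$ has essentially bounded norm, and
$$E\big[H(s+1+|w|,s)\,\mu_s^{\sigma w}\big]=\alpha_\sigma p_{\sigma w}\,C\Phi_w\Pi . \tag{11}$$

*Proof.* If $W=V_-$, choose lifts $M_k$ of $(\Phi_w\Pi)_{|w|=k}$ with $\sum_k\|M_k\|_\infty<\infty$. Then
$$H(s+1+k,s)=CM_k\big(\mu(s+1),\dots,\mu(s+k)\big)$$
has the required properties.

Now let $\mu$ be switching and $W=U$. Let $|\xi|_*^2$ be the supremum in (5). By observability, $|\cdot|_*$ is a norm on $U$, and
$$|C\xi|^2+|\Phi_\sigma\xi|_*^2\le|\xi|_*^2 . \tag{12}$$
Write $\|\cdot\|_*$ for the induced operator norm on $U$. By Lemma 5 there is $\gamma\in(0,1)$ with $\sum_k\gamma^{-k}E\|\Phi(k,0)\|_*<\infty$. Hence
$$a_t=\Big(\sup_{s\le t}\gamma^{s-t}\|\Phi(t,s)\|_*\Big)^{-1}$$
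lies in $(0,1]$ a.s., and it depends only on the scheduling before time $t$. For $t>s$ put
$$H(t,s)=\frac{a_s}{Ea_0}\,C\Phi(t,s+1)\Pi .$$
Then (11) holds by independence.

To bound $H$, take a finitely supported sequence $u_s\in U$, and put $\xi_t=\sum_{s<t}a_s\Phi(t,s+1)u_s$. Since $\xi_{t+1}=\Phi(t)\xi_t+a_tu_t$, inequality (12) gives
$$|C\xi_t|^2+|\xi_{t+1}|_*^2-|\xi_t|_*^2\le|u_t|_*^2+2|u_t|_*\,a_t|\xi_t|_* .$$
By the definition of $a_t$, we have $a_t|\xi_t|_*\le\sum_{s<t}\gamma^{t-s-1}|u_s|_*$. Summing over $t$ and using Young's inequality yields
$$\sum_t|C\xi_t|^2\le\Big(1+\frac2{1-\gamma}\Big)\sum_t|u_t|_*^2 .\qquad∎$$

**Lemma 8 (Construction).** Every sufficiently small $D\in\mathcal C$ with $\operatorname{Im}D\subseteq W$ belongs to $\mathcal D$.

*Proof.* Put $N=N(D)$. Then $0\le N\le D$, and the images of $N$ and of the $L_\sigma$ lie in $W$. The matrices $\Psi_\sigma=\Phi_\sigma-L_\sigma C$ leave $W$ invariant. By Lemma 5 they are mean-square stable on $W$ when $D$ is small. We construct a noise for (4) with $B_\sigma=\alpha_\sigma N^{1/2}$.

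*Step 1: coupling $e(0)$ with a Gaussian vector.* There is a joint law of $e(0)$ and a standard Gaussian vector $\omega\in\mathbb R^{n_y}$ for which $\Gamma=E[e(0)\omega^T]$ is invertible. To see this, let $b(e)$ be the centered truncation of $e$, at a level high enough that $E[e\,b(e)^T]>0$. With respect to the product law, take the density $1+\tau\,b(e)^T\operatorname{sign}(\omega)$ with $\tau>0$ small. It has the right marginals, and $\Gamma=\tau\sqrt{2/\pi}\,E[e\,b(e)^T]$.

*Step 2: coupling the processes.* Put $J(t,s)=\Gamma^{-1}H(t,s)N^{1/2}$. For small $D$, the operator $J$ has norm at most one a.s. Conditionally on $\mu$, let $(\omega,\zeta)$ be the centered Gaussian process with covariance
$$\begin{bmatrix}I&J\\J^T&I\end{bmatrix}.$$
Given $(\mu,\omega,\zeta)$, draw the $e(t)$ independently, each from the conditional law of Step 1 given $\omega(t)$.

Each of $e$ and $\zeta$, taken separately, is i.i.d. and independent of $\mu$. In particular $(e,\mu)$ has the law in Assumption 1, and we let $x$ and $y$ be the state and output of $\mathcal S$ driven by it. Gaussian regression of $\zeta(s)$ on $\omega(t)$ gives
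$$E[e(t)\zeta(s)^T\mid\mu]=\Gamma J(t,s)=H(t,s)N^{1/2}.$$

Let $r=(e,\zeta)$. The pair $(r,\mu)$ is strictly stationary. The conditional law of $\{r(s)\}_{s\le t}$ given $\mu$ depends only on $\{\mu(s)\}_{s<t}$. So $r$ is nonanticipative, and hence ZMWSSI. By (11),
$$\operatorname{Cov}r(t)=\begin{bmatrix}Q&0\\0&I\end{bmatrix},\qquad\Lambda^r_{\sigma w}=\begin{bmatrix}0&\alpha_\sigma\sqrt{p_{\sigma w}}\,C\Phi_wN^{1/2}\\0&0\end{bmatrix}. \tag{13}$$

*Step 3: a reference process with the same covariances.* Let $(\varepsilon^\circ,\zeta^\circ)$ be i.i.d. Gaussian, independent of $\mu$, with zero mean and covariance $\operatorname{diag}(Q_D,I)$. Let $\tilde x^\circ$ be the stationary $W$-valued solution of
$$\tilde x^\circ(t+1)=\Phi(t)\tilde x^\circ(t)+L(t)\varepsilon^\circ(t)+N^{1/2}\zeta^\circ(t). \tag{14}$$
Its covariance is $D$, by the definition of $N$ and Lemma 5. Put $e^\circ=C\tilde x^\circ+\varepsilon^\circ$. Then $\operatorname{Cov}e^\circ=Q$, and
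$$E[\tilde x^\circ(t)z_\sigma^{e^\circ}(t)^T]=\sqrt{p_\sigma}\,(\Phi_\sigma DC^T+L_\sigma Q_D)=0,$$
$$E[\tilde x^\circ(t)z_\sigma^{\zeta^\circ}(t)^T]=\alpha_\sigma\sqrt{p_\sigma}\,N^{1/2}.$$
By Lemma 3, $r^\circ=(e^\circ,\zeta^\circ)$ also has the covariances (13). Substituting $\varepsilon^\circ=e^\circ-C\tilde x^\circ$ in (14) gives
$$\tilde x^\circ(t)=\lim_{k\to\infty}\sum_{s=t-k}^{t-1}\Psi(t,s+1)\big(L(s)e^\circ(s)+N^{1/2}\zeta^\circ(s)\big)\quad\text{in }L^2 . \tag{15}$$

*Step 4: transfer.* The partial sums in (15) are linear combinations of the $z_w^{r^\circ}(t)$ with constant coefficients. The families $\{z_w^r(t)\}_{w\in\Sigma^*}$ and $\{z_w^{r^\circ}(t)\}_{w\in\Sigma^*}$ have the same Gram matrix. So (15) with $r$ in place of $r^\circ$ converges to a stationary, $\mathcal G_t^r$-measurable $\tilde x(t)$ of covariance $D$.

Put $\varepsilon=e-C\tilde x$. By the same equality of Gram matrices, $(\varepsilon,\zeta)$ has the covariances of $(\varepsilon^\circ,\zeta^\circ)$. It is stationary and nonanticipative, so it is white. Moreover, $(\tilde x,\varepsilon,\zeta)$ satisfies (14).

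Therefore $x'=x+\tilde x$ is a stationary nonanticipative solution of (4), and $Cx'+\varepsilon=y$. Thus $\mathcal S_D$ is a minimal realization with $D(\mathcal S_D)=D$. ∎

*Proof of Theorems 1 and 2 and of Corollary 1.* For $W$ as above, let $D_0$ be the solution, with image $W$, of
$$D_0-\sum_\sigma p_\sigma\Phi_\sigma D_0\Phi_\sigma^T=\Pi .$$
Then $N(\tau D_0)=\tau\Pi+O(\tau^2)$. For small $\tau>0$, all symmetric matrices near $\tau D_0$ with image in $W$ therefore satisfy the hypotheses of Lemma 8.

With $W=V_-$, this and Lemmas 4, 5 and 8 prove Theorem 2. Under the hypotheses of Theorem 1 we may take $W=U$, by Lemma 6 in the diffuse case. Lemmas 1 and 4 give the converse implication in part 2, and Theorem 1 follows. In Corollary 1, each of $V_-$, $U$ and $V_+$ is $\{0\}$ or $\mathbb R^n$, so its claims follow from the two theorems. ∎

### C. Proof of Theorem 3

Any lift $m$ of $(\Phi_w\xi)_{|w|=k}$ satisfies
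$$\|m\|_\infty^2\ge E|m|^2\ge\sum_{|w|=k}p_w|\Phi_w\xi|^2 .$$
Letting $\xi$ range over a basis gives $\rho_\mu\ge\sqrt\lambda$.

For a vector-valued multilinear $g$ of order one, with components $g_j$,
$$(E|g|^2)^{1/2}\le\kappa\Big(\sum_j(E|g_j|)^2\Big)^{1/2}\le\kappa E|g| .$$
For order $k$, write $g=\sum_\sigma\mu_\sigma(k-1)g^{(\sigma)}$ and put $\bar g=(\sqrt{p_\sigma}\,g^{(\sigma)})_\sigma$. Then $\bar g$ has order $k-1$, and $E|\bar g|^2=E|g|^2$. The case of order one, applied conditionally, gives $E|\bar g|\le\kappa E|g|$. By induction, $(E|g|^2)^{1/2}\le\kappa^kE|g|$. Now (10) and the Cauchy–Schwarz inequality yield
$$\beta_k(\xi)\le\kappa^k\Big(\sum_{|w|=k}p_w|\Phi_w\xi|^2\Big)^{1/2}.$$
Hence $\rho_\mu\le\kappa\sqrt\lambda$, and part 1 follows from Theorem 2.

For part 2, scale $g\in\mathbb R^d$ so that $E|g^T\mu(0)|=1$, and put $G=\sum_\sigma p_\sigma g_\sigma\Phi_\sigma$. For any lift $m$ of $(\Phi_w\xi)_{|w|=k}$,
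$$G^k\xi=E\Big[m\prod_{i=0}^{k-1}g^T\mu(i)\Big].$$
So $\beta_k(\xi)\ge|G^k\xi|$. Hence $V_+=\{0\}$, and Theorem 2 applies.

For part 3, the span of the $\mu_\sigma(0)$ contains $1$ and a nonconstant $f$. The variables $|f|$ and $|f+1|$ cannot both be constant, so $\kappa>1$. Choose $g$ with $E|g^T\mu(0)|=1$ and $\sum_\sigma p_\sigma g_\sigma^2=\kappa^2$. Let $\Phi_0$ be the $n\times n$ Jordan block with eigenvalue $\sqrt{\lambda_0}/\kappa$. Choose $K_0$ and $C$ so that $(\Phi_0,K_0,C)$ is controllable and observable, with $K_0$ so small that $A_0=\Phi_0+K_0C$ has spectral radius below $1/\kappa$.

The system with $A_\sigma=g_\sigma A_0$ and $K_\sigma=g_\sigma K_0$ is mean-square stable and has $\lambda=\lambda_0<1$. Driven by nondegenerate i.i.d. noise independent of $\mu$, it satisfies Assumption 1. The only eigenvalue of $G=\kappa^2\Phi_0$ is $\kappa\sqrt{\lambda_0}>1$. All these conditions, apart from the exact value of $\lambda$, persist under small perturbations of the matrices. ∎

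*The values of $\kappa$.* For switching, the maximum is attained at an extreme point of $\{g:\sum_\sigma p_\sigma|g_\sigma|\le1\}$. This gives $\kappa^2=1/\min_\sigma p_\sigma$.

Let $Z,Z'$ be independent standard Gaussian variables, and put $h(a)=E|a+Z|$. The ratio $h'(a)/a=P(|Z|<a)/a$ decreases for $a>0$, so $s\mapsto h(\sqrt s)$ is concave. Jensen's inequality gives
$$h(a)\ge E|aZ'+Z|=\sqrt{2(1+a^2)/\pi},$$
with equality at $a=0$. Thus $\kappa^2=\pi/2$.

For $Z$ uniform on $(-1,1)$, the ratio $E(a+Z)^2/(E|a+Z|)^2$ equals $4(a^2+\frac13)/(1+a^2)^2$ when $|a|\le1$, and it is at most $4/3$ otherwise. Its maximum is $3/2$, attained at $a^2=1/3$.

### D. Proof of Theorem 4

*Part 1.* We use Kozyakin's theorem [15], see also [14, Chapter 2]: the set of pairs of real $2\times2$ matrices with joint spectral radius less than one is not semialgebraic.

Given an irreducible pair $(\Phi_1,\Phi_2)$, put $\Phi_3=0$, $C=I$, $A_\sigma=0$ and $K_\sigma=-\Phi_\sigma$. Irreducibility gives span-reachability. The system is stably invertible when $p_1$ and $p_2$ are small.

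Whenever it is stably invertible, Theorem 1 shows that uniqueness fails exactly when $U=\mathbb R^2$. This is equivalent to $\rho_\mu<1$, because for $C=I$ inequality (12) makes each $\Phi_\sigma$ a strict contraction in $|\cdot|_*$.

Suppose that uniqueness were semialgebraic. Eliminating the $p_\sigma$ by the Tarski–Seidenberg theorem, the irreducible pairs with joint spectral radius less than one would form a semialgebraic set. A reducible pair is simultaneously triangularizable, so its joint spectral radius is the larger of its two spectral radii. The reducible pairs thus contribute a semialgebraic set as well. This contradicts Kozyakin's theorem.

*Part 2.* Strict emptiness is undecidable for rational probabilistic automata with two letters [16]. After dividing the final vector by the cut-point, this says the following. For rational stochastic matrices $G_1,G_2$ and nonnegative rational vectors $b,c$, it is undecidable whether
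$$|c^TG_ub|\le1\qquad\text{for all }u\in\{1,2\}^* . \tag{16}$$
Restrict to the reachable subspace and pass to the observable quotient. This is effective, and it preserves both the numbers $c^TG_ub$ and the boundedness of the products $G_u$. If the resulting dimension is zero, (16) holds. Otherwise put
$$\Phi_i=\begin{bmatrix}G_i&0\\0&0\end{bmatrix}\ (i=1,2),\qquad\Phi_3=\begin{bmatrix}0&0\\c^T&0\end{bmatrix},\qquad C=\begin{bmatrix}0&1\end{bmatrix},\qquad B_3=\begin{bmatrix}b\\0\end{bmatrix},$$
and $B_1=B_2=0$. Since $\Phi_\sigma\Phi_3=0$ and the $G_u$ are bounded, $\lambda\le2/3$.

Let $K_\sigma=\tau B_\sigma$ and $A_\sigma=\Phi_\sigma+K_\sigma C$. By repeated halving we find a rational $\tau>0$ for which $\{A_\sigma\}$ is mean-square stable. Reachability and observability of $(\{G_i\},b,c)$ pass to $(\{\Phi_\sigma,K_\sigma\},C)$. So $\mathcal S$ is stably invertible and satisfies Assumption 1.

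Let $D$ be the rational solution of
$$D=\tfrac13\sum_\sigma\big(\Phi_\sigma D\Phi_\sigma^T+B_\sigma B_\sigma^T\big).$$
It is block diagonal, so $\Phi_\sigma DC^T=0$. Moreover,
$$CDC^T=\tfrac19\sum_{u\in\{1,2\}^*}3^{-|u|}(c^TG_ub)^2 .$$
If $Q_D\le0$, then (16) fails, since it implies $CDC^T\le1/3$. Otherwise $D\in\mathcal C$, $L_\sigma=0$, and the $B_\sigma$ define a rational model (4). We show that this model can realize $(y,\mu)$ if and only if (16) holds.

Suppose that it can. By (7), $\tilde x=x'-x$ satisfies
$$\tilde x(t+1)=\Phi(t)\tilde x(t)+B(t)\zeta(t). \tag{17}$$
Apply (8), case (b), with $\eta=\mu_3(-1)\zeta(-1)$ and $w=u3$. Here $\xi=B_3/3$. The variable $\chi=\mu_{-1}^{3w}$ is the indicator of an event of probability $p_w/3$, and we obtain
$$E[e(|w|)\,\zeta(-1)\,\chi]=E[\chi]\;c^TG_ub .$$
Each of $e(|w|)$ and $\zeta(-1)$ has variance one and is independent of $\chi$. The Cauchy–Schwarz inequality gives (16).

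Conversely, assume (16). Let $\zeta$, $\varepsilon_0$ and $\mu$ be independent, the first two being i.i.d. standard Gaussian. Let $\tilde x$ be the stationary solution of (17).

If $\theta(t-1)\ne3$, then $C\tilde x(t)=0$, and we put $h(t)=0$. If $\theta(t-1)=3$, let $s<t-1$ be the previous visit to mode $3$, and let $u$ be the word in between. Then
$$C\tilde x(t)=h(t)\zeta(s),\qquad h(t)=c^TG_ub\in[-1,1].$$
Put $\varepsilon(t)=\sqrt{1-h(t)^2}\,\varepsilon_0(t)$. The process $(\varepsilon,\zeta)$ is nonanticipative and white, with covariance $\operatorname{diag}(Q_D,1)$.

Each $\zeta(s)$ enters at most one $C\tilde x(t)$. Hence, conditionally on $\mu$, the process $e=C\tilde x+\varepsilon$ is i.i.d. standard Gaussian. Let $x$ and $y$ be the state and output of $\mathcal S$ driven by this $e$. Then $x'=x+\tilde x$ is the state of (4), and its output is $y$. ∎
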